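# A short proof of the stability of Toland's critical points for sequences of D.C. functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f_n=g_n-h_n$ and $f=g-h$ be differences of proper convex functions on a real normed space. We show that if $(g_n)_n$ and $(h_n)_n$ epi-converge to $g$ and $h$, and the conjugates $(h_n^*)_n$ are strongly diagonal-coercive, then the strong limit of critical points $u_n$ of $f_n$ is critical for $f$. This contains the main theorem of Yassine, Alaa and Elhilali Alaoui (2001), which also assumes a reflexive space, Mosco convergence and normalized decompositions. The only result quoted in the proof is the analytic form of the Hahn–Banach theorem. Neither weak compactness nor Attouch's theorem is used.

**Keywords:** D.C. functions, Toland's critical point, epi-convergence, Mosco convergence, Hahn–Banach theorem, proximal algorithm.

## 1. Introduction

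This note gives a short proof of the stability theorem of Yassine, Alaa and Elhilali Alaoui (2001, Theorem 4.5) for critical points of D.C. functions (differences of convex functions). A critical point of $g_n-h_n$ carries a common subgradient $p_n$ of $g_n$ and $h_n$, and the task is to find one for the limits $g$ and $h$. We do not try to make the $p_n$ converge. We take their upper limit along a bounded subsequence, which is a sublinear function, and any linear form below it is the required subgradient.

Section 2 fixes the definitions. Section 3 draws from coercivity the one estimate we need. The theorem is proved in Section 4, together with its variant under a coercivity condition on $h_n^*-g_n^*$. In Section 5 the same argument identifies the limit of a proximal algorithm, when its iterates converge.

## 2. Preliminary results

Throughout, $X$ is a real normed space with dual $X^*$, and $\to$ denotes convergence in norm. Convex functions take their values in $\mathbf R\cup\{+\infty\}$ and are proper, that is, not identically $+\infty$. The conjugate of $\varphi$ is $\varphi^*(p)=\sup_{x\in X}\{\langle p,x\rangle-\varphi(x)\}$.

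**DEFINITION 2.1** *1. A form $p\in X^*$ belongs to the subdifferential $\partial\varphi(u)$ if*
$$\varphi(x)\ge\varphi(u)+\langle p,x-u\rangle,\qquad\forall x\in X.$$

*2. Given convex functions $g$ and $h$, we call $u$ a critical point of $f=g-h$ (in Toland's sense) if $\partial g(u)\cap\partial h(u)\neq\emptyset$.*

If $p\in\partial\varphi(u)$, then $\varphi(u)$ is finite and the supremum defining $\varphi^*(p)$ is attained at $u$:
$$\varphi^*(p)=\langle p,u\rangle-\varphi(u).\tag{1}$$

**DEFINITION 2.2** *A sequence $(\varphi_n)_n$ epi-converges to $\varphi$ if, at every $x\in X$,*
$$\varphi(x)\le\liminf_n\varphi_n(x_n)\quad\text{whenever }x_n\to x,\tag{2}$$
$$\varphi(x)\ge\inf_{x_n\to x}\ \limsup_n\varphi_n(x_n).\tag{3}$$
*It Mosco-converges to $\varphi$ if, in addition, (2) holds for sequences converging weakly to $x$.*

Mosco convergence therefore implies epi-convergence.

## 3. Coercivity

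The following terminology is that of Yassine et al. (2001).

**DEFINITION 3.1** *A sequence $(\psi_n)_n$ of functions on $X^*$ is diagonal-coercive if $\|p_n\|\to+\infty$ implies $\psi_n(p_n)\to+\infty$. It is strongly diagonal-coercive if $\|p_n\|\to+\infty$ implies $\psi_n(p_n)/\|p_n\|\to+\infty$.*

The next estimate is also theirs, except that (2) replaces their normalization $\inf h_n=0$.

**PROPOSITION 3.2** *Let the convex functions $h_n$ epi-converge to a convex function $h$, with $(h_n^*)_n$ strongly diagonal-coercive. If $u_n\to u$ and $p_n\in\partial h_n(u_n)$, then $(p_n)_n$ has a bounded subsequence.*

*Proof.* By (2), the real numbers $h_n(u_n)$ are bounded below. As $(u_n)_n$ is bounded, (1) gives a constant $C$ such that
$$h_n^*(p_n)=\langle p_n,u_n\rangle-h_n(u_n)\le C(\|p_n\|+1).$$
By coercivity, $\|p_n\|$ cannot tend to $+\infty$. ■

## 4. Critical points of sequences of D.C. functions

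Critical points of D.C. functions go back to Toland (1978). Yassine et al. (2001) proved their stability in reflexive spaces by extracting a weakly convergent subsequence of $(p_n)_n$ and applying Attouch's theorem on graph convergence of subdifferentials. Passing from graph convergence to weak limits of subgradients takes a further step (Attouch, 1984, Proposition 3.59), which rests on the maximal monotonicity of the subdifferential (Rockafellar, 1970). Royset (2022) treats approximations of D.C. problems in finite dimension. Weak* versions of Attouch's theorem in weakly compactly generated spaces are due to Zagrodny (2005) and to Correa, Pérez-Aros and Santander (2025).

Our proof combines two classical devices. The first is to test the subgradient inequality on the sequences in (3). This is the standard direct way to show that weak limits of subgradients are subgradients; see, for instance, Mielke (2016). The second is to replace a limit by a linear minorant of an upper limit, as in the construction of generalized limits by Banach (1932, Chapter II). It needs only the following statement, which is the Hahn–Banach theorem applied to the subspace $\{0\}$.

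**THEOREM 4.1** (Hahn–Banach; see Brézis, 1983, Théorème I.1) *If $s:X\to\mathbf R$ is sublinear, that is, subadditive and positively homogeneous, then there is a linear form $p$ on $X$ with $p\le s$.*

We can now state and prove the main result.

**THEOREM 4.2** *Let $g_n,h_n,g,h$ be proper convex functions on a real normed space $X$, and write $f_n=g_n-h_n$ and $f=g-h$. Suppose that:*

1. *$(g_n)_n$ epi-converges to $g$ and $(h_n)_n$ epi-converges to $h$;*
2. *$(h_n^*)_n$ is strongly diagonal-coercive;*
3. *each $u_n$ is critical for $f_n$, and $u_n\to u$.*

*Under these conditions the limit $u$ is critical for $f$.*

*Proof.* Choose $p_n\in\partial g_n(u_n)\cap\partial h_n(u_n)$. By Proposition 3.2, there is a constant $M$ such that $\|p_n\|\le M$ for all $n$ in an infinite set $I$. The function
$$s(z)=\limsup_{n\in I}\,\langle p_n,z\rangle,\qquad z\in X,$$
is real-valued and sublinear, so there is a linear form $p\le s$. Since $s(\pm z)\le M\|z\|$, we have $p\in X^*$.

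Let $(\varphi_n,\varphi)$ be either $(g_n,g)$ or $(h_n,h)$. For any $x\in X$ and any sequence $x_n\to x$,
$$\varphi_n(x_n)\ge\varphi_n(u_n)+\langle p_n,x_n-u_n\rangle .$$
Along $I$, the last term differs from $\langle p_n,x-u\rangle$ by at most $M(\|x_n-x\|+\|u_n-u\|)$, which tends to $0$. Taking upper limits along $I$ and using (2), we get
$$\limsup_n\varphi_n(x_n)\ \ge\ \liminf_n\varphi_n(u_n)+s(x-u)\ \ge\ \varphi(u)+\langle p,x-u\rangle.\tag{4}$$
Taking the infimum over all sequences $x_n\to x$ and using (3) gives $\varphi(x)\ge\varphi(u)+\langle p,x-u\rangle$. Hence $p\in\partial g(u)\cap\partial h(u)$. ■

**REMARK 4.3** *1. Theorem 4.5 of Yassine et al. (2001) is the special case of Theorem 4.2 in which $X$ is a reflexive Banach space, both sequences Mosco-converge, and $\inf h_n=0$ for all $n$.*

*2. The first device alone would remove Attouch's theorem from their proof, but would leave the weak sequential compactness of balls in reflexive spaces. The usual proof of that fact already uses the Hahn–Banach theorem, along with a separable reduction and a diagonal extraction. The second device removes this step, and with it every use of a weak topology.*

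Condition 2 served only to produce the set $I$, so it can be exchanged for any hypothesis that does the same. The next statement contains Theorem 4.6 of Yassine et al. (2001), where $(g_n(u_n))_n$ converges to $g(u)$, a limit which their proof takes to be finite.

**THEOREM 4.4** *The conclusion of Theorem 4.2 still holds if condition 2 is replaced by the following: $(h_n^*-g_n^*)_n$ is diagonal-coercive and $(g_n(u_n))_n$ is bounded above.*

*Proof.* Choose $p_n$ as before. By (1), both conjugates are finite at $p_n$, so the convention for $\infty-\infty$ plays no role, and
$$h_n^*(p_n)-g_n^*(p_n)=g_n(u_n)-h_n(u_n).$$
The right-hand side is bounded above, by the hypothesis and (2). Thus $\|p_n\|$ does not tend to $+\infty$, which provides $M$ and $I$. The rest of the proof of Theorem 4.2 is unchanged. ■

## 5. Algorithm

Let $H$ be a real Hilbert space, identified with its dual, and let $\lambda>0$. Yassine et al. (2001) study the iteration
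$$p_n\in\partial h_n(u_n),\qquad u_{n+1}=\operatorname{prox}_{\lambda g_n}(u_n+\lambda p_n),\tag{ALG}$$
where $\operatorname{prox}_{\lambda g_n}=(\mathrm{Id}+\lambda\partial g_n)^{-1}$. Their Theorem 5.1 is the case of the next result in which the convergence is in Mosco's sense and $h_n\ge0$.

**THEOREM 5.1** *Let $g_n,h_n,g,h$ be proper, lower semi-continuous, convex functions on $H$ satisfying conditions 1 and 2 of Theorem 4.2. If a sequence $(u_n)_n$ generated by (ALG) converges strongly to $u$, then $u$ is critical for $g-h$.*

*Proof.* Proposition 3.2 applies to $(p_n)_n$, so we may define $I$, $s$ and $p$ as in the proof of Theorem 4.2, and (4) gives $p\in\partial h(u)$. The proximal step means that
$$q_n:=p_n+\frac{u_n-u_{n+1}}{\lambda}\in\partial g_n(u_{n+1}).$$
Since $q_n-p_n\to0$, the sequence $(q_n)_n$ is bounded along $I$ and defines the same function $s$. As $u_{n+1}\to u$, inequality (4) holds for $\varphi=g$ with $(u_{n+1},q_n)$ in place of $(u_n,p_n)$. By (3), $p\in\partial g(u)$. ■

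## References

ATTOUCH, H. (1984) *Variational Convergence for Functions and Operators*. Pitman, London.

BANACH, S. (1932) *Théorie des opérations linéaires*. Monografje Matematyczne 1, Warsaw.

BRÉZIS, H. (1983) *Analyse fonctionnelle. Théorie et applications*. Masson, Paris.

CORREA, R., PÉREZ-AROS, P. and SANTANDER, J.P. (2025) Duality for the Γ-convergence of convex functions. arXiv:2509.21863.

MIELKE, A. (2016) On evolutionary Γ-convergence for gradient systems. In: A. Muntean, J. Rademacher and A. Zagaris, eds., *Macroscopic and Large Scale Phenomena: Coarse Graining, Mean Field Limits and Ergodicity*, Lecture Notes in Applied Mathematics and Mechanics **3**, Springer, 187–249.

ROCKAFELLAR, R.T. (1970) On the maximal monotonicity of subdifferential mappings. *Pacific J. Math.*, **33**, 209–216.

ROYSET, J.O. (2022) Consistent approximations in composite optimization. arXiv:2201.05250.

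TOLAND, J.F. (1978) Duality in nonconvex optimization. *J. Math. Anal. Appl.*, **66**, 399–415.

YASSINE, A., ALAA, N. and ELHILALI ALAOUI, A. (2001) Convergence of Toland's critical points for sequences of D.C. functions and application to the resolution of semilinear elliptic problems. *Control and Cybernetics*, **30**, 4.

ZAGRODNY, D. (2005) On the weak* convergence of subdifferentials of convex functions. *J. Convex Anal.*, **12**, 1, 213–219.
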